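\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}

\newcommand{\matr}[1]{\mathbf{#1}}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\defeq}{\triangleq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\gen}{\theta^{\mathrm{gen}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\title{Pseudocodewords from Row Products and the Pseudo-Weight Growth Rate of Full Circulant Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code described by a full $m\times n$ array of circulant permutation matrices, $n>m$, has minimum distance at most $(m+1)!$, and this bound is known to be attained. We show that the largest minimum AWGNC pseudo-weight of such arrays is only $(\rho+o(1))^m$ as $m\to\infty$, uniformly in $n>m$. The constant $\rho$ is the value of a variational problem for a single block row and satisfies $5\leq\rho<32$. The pseudocodewords responsible come from products over the block rows instead of from permanents. We also find two situations in which permanents give the right answer. For $m=3$, the pseudo-weight $24$ is attained for every $n\geq4$. For $n=2m$, allowing zero blocks in $O(m/\ln m)$ block rows raises the best pseudo-weight to $(m!)^{1-o(1)}$.
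\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{acKay} and Davey \cite{MD} used block permanents to show that an $m\times n$ array of commuting permutation matrices, $n>m$, describes a code of minimum distance at most $(m+1)!$, whatever the size of the blocks. Their bound was carried over to general quasi-cyclic codes in \cite{SV12,BS}. Kasai \cite{Kasai}, building on \cite{DKW}, recently proved that full arrays of circulants (arrays without zero blocks) attain it for all $2\leq m<n$.

Under linear programming (LP) decoding, the role of the minimum distance is played by the minimum pseudo-weight \cite{FWK,VK}. Permanents yield pseudocodewords as well \cite{SV09}. Smarandache \cite{Sma} studied the vectors obtained from Bethe permanents \cite{Von} and from the block permanents of \cite{MD}, with the aim of bounding the minimum pseudo-weight and guiding code design. Behind this program lies a basic question. How large can the minimum pseudo-weight of a quasi-cyclic code be, and do permanents predict it?

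We answer this question up to a subexponential factor for full arrays. The best AWGNC pseudo-weight is $(\rho_2+o(1))^m$ and the best max-fractional weight is $(\rho_\infty+o(1))^m$, where the two constants are defined by a problem involving one block row (Theorem~\ref{thm:main}). Permanents therefore overestimate both quantities by a superexponential factor. We have no closed form for the constants, and our explicit upper bounds fall below $(m+1)!$ only for $m\geq77$ and $m\geq21$, respectively. For $m=3$, in contrast, both quantities are exactly $24$ (Theorem~\ref{thm:three}). For $n=2m$, making a vanishing fraction of the block rows sparse brings the best AWGNC pseudo-weight back to $(m!)^{1-o(1)}$ (Theorem~\ref{thm:sparse}). We also characterize the sets of block columns that carry a pseudocodeword forced by commutativity alone (Theorem~\ref{thm:support}).

The closest earlier work on pseudo-weights is \cite{SPVC}, which compares a quasi-cyclic code with its unwrapped convolutional code; the wrapping step in Lemma~\ref{lem:generic} comes from there. Spectral lower bounds are studied in \cite{SF}. Full arrays have girth at most $12$ \cite{Fos}, so the tree bound \cite{KS} certifies at most $2(m^2-m+1)$, which is $14$ for $m=3$. The upper bound from the canonical completion \cite{VK} grows with the code length. We know of no earlier length-independent upper bound for full arrays below $(m+1)!$. Slicing by one row at a time is in the spirit of \cite{DKW}. We also borrow dual witnesses \cite{FMSSW}, the removal of correlations by conditioning \cite{Mon,RT}, concentration-compactness \cite{Lions}, and expander arguments from \cite{BGIKS,GLR}.

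Two examples come first. Section~\ref{sec:def} contains the definitions. Section~\ref{sec:equiv} reduces the problem to one infinite matrix, and Section~\ref{sec:product} constructs the new pseudocodewords. Sections~\ref{sec:three}--\ref{sec:sparse} treat three block rows, many block rows, and arrays with zero blocks. Section~\ref{sec:concl} lists what remains open. The longer verifications are in the appendices.

\subsection{Motivational Example}
\begin{example}\label{ex:motivation}
Let $\matr H=(\matr H_{ij})$ be an $m\times(m+1)$ array of commuting permutation matrices, and let $\matr x$ be a binary vector of weight one. Delete the $j$th block column and let $\matr D_j$ be the permanent of what remains, with the blocks treated as ring elements and the sum taken over $\Z$. Each term of $\matr H_{ij}\matr D_j$ has two factors $\matr H_{ij},\matr H_{il}$ from row $i$, and the same term occurs in $\matr H_{il}\matr D_l$. Hence $(\matr D_1\matr x,\ldots,\matr D_{m+1}\matr x)$ is a pseudocodeword. Its entries are integers with sum $(m+1)!$.

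This construction needs a new block column for every new block row. Pseudocodewords only have to satisfy inequalities, and inequalities survive multiplication by a non-negative matrix. Suppose that $\Phi_i$ is a non-negative matrix in the algebra generated by the blocks, and that
$$\matr H_{i1}\Phi_i,\qquad \matr H_{i2}\Phi_i,\qquad \matr H_{i3}\Phi_i$$
satisfy the triangle inequalities entry by entry. Then the product $\matr D=\Phi_1\cdots\Phi_m$ has this property for all $i$ at once. So $(\matr D\matr x,\matr D\matr x,\matr D\matr x,0,\ldots,0)$ is a pseudocodeword on only three block columns.
\end{example}

\subsection{Numerical Example}
\begin{example}\label{ex:numerical}
We give coefficients for the matrices $\Phi_i$ that do not depend on the blocks. Let $g\in\Z^3$ have coordinate sum $0$ and largest coordinate $t$. Put $\varphi(g)=\frac32 3^{-t}$ if the value $t$ occurs once, and $\varphi(g)=3^{-t}$ otherwise. Put $\varphi=0$ on the rest of $\Z^3$. For $-2\leq g_1,g_2\leq2$, with $g_1$ increasing to the right and $g_2$ upwards, the values are
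$$\begin{matrix}
1/6&1/6&1/6&1/6&1/9\\
1/3&1/2&1/2&1/3&1/6\\
1/6&1/2&1&1/2&1/6\\
1/18&1/6&1/2&1/2&1/6\\
1/54&1/18&1/6&1/3&1/6
\end{matrix}$$
Let $e_1,e_2,e_3$ be the unit vectors, and let $h$ have sum $-1$ and largest coordinate $t$. If $t$ occurs twice, the three numbers $3^t\varphi(h+e_j)$ are $\frac12,\frac12,1$. If $t$ occurs once, one of them is $\frac12$ and the other two lie in $\{1,\frac32\}$. The triangle inequalities hold in both cases.

For $t\geq1$ there are $9t$ points of sum $0$ with largest coordinate $t$, and three of them have a tie. Summing the series gives
\begin{equation}\label{eq:norms}
\norm{\varphi}_1=\tfrac{83}{8},\qquad \norm{\varphi}_2^2=\tfrac{865}{256},\qquad \norm{\varphi}_\infty=1 .
\end{equation}
In particular $\norm{\varphi}_1^2/\norm{\varphi}_2^2=27556/865<32$.
\end{example}

\section{Definitions and the Problem}\label{sec:def}
We write $[n]=\{1,\ldots,n\}$, and $e_j$ and $e_{ij}$ for the unit vectors of $\Z^n$ and $\Z^{m\times n}$. The $i$th row of $g\in\Z^{m\times n}$ is $g_i$. A non-negative vector is \emph{balanced} if none of its entries exceeds the sum of the others. The balanced vectors of a given length form a closed convex cone.

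\begin{definition}
Let $\theta\in\{0,1\}^{m\times n}$ be a protomatrix, and let $N_i$ be the support of its $i$th row. A \emph{commuting lift} of $\theta$ is an array $\matr H=(\theta_{ij}\matr H_{ij})$, where the $\matr H_{ij}$ are commuting permutation matrices indexed by a finite or countable set $X$. It is a \emph{circulant lift} if $X=\Z/M\Z$ and $(\matr H_{ij}f)(u)=f(u+s_{ij})$ for some exponents $s_{ij}$.

A \emph{pseudocodeword} of $\matr H$ is a tuple $\vomega=(\omega_1,\ldots,\omega_n)$ of non-negative summable functions on $X$ such that
$$\big((\matr H_{ij}\omega_j)(u)\big)_{j\in N_i}$$
is balanced for all $i\in[m]$ and $u\in X$. For finite $X$ these are the vectors of the fundamental cone \cite{FWK,VK}.
\end{definition}

\begin{definition}
The AWGNC pseudo-weight and the max-fractional weight of a nonzero, non-negative, summable vector $f$ are
$$w_2(f)\defeq\frac{\norm f_1^2}{\norm f_2^2},\qquad w_\infty(f)\defeq\frac{\norm f_1}{\norm f_\infty}.$$
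Throughout, $q\in\{2,\infty\}$. Let $w_q^{\min}(\matr H)$ be the infimum of $w_q$ over the nonzero pseudocodewords of $\matr H$, or $\infty$ if there are none. Put
$$W_q(\theta)\defeq\sup\{w_q^{\min}(\matr H):\matr H\text{ a circulant lift of }\theta\}.$$
For the all-one $m\times n$ protomatrix we write $W_q(m,n)$.
\end{definition}

The problem is to determine $W_q$. We will use the following elementary facts. We have $1\leq w_\infty\leq w_2$, and $w_2(f)\leq\norm f_1$ for integer vectors. Both weights are multiplicative under tensor products. Neither increases when coordinates are \emph{merged}, that is, replaced by their sum. On probability vectors, $1/w_q$ is convex.

\begin{definition}\label{def:stencil}
A \emph{stencil} of width $d$ is a pair $(p,\varphi)$, where $p$ is a nonzero non-negative vector of length $d$ and $\varphi$ is a nonzero non-negative summable function on $\Z^d$, such that
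\begin{equation}\label{eq:stencil}
p_j\varphi(h+e_j)\leq\sum_{l\neq j}p_l\varphi(h+e_l)
\end{equation}
for all $h\in\Z^d$ and $j\in[d]$. We define
$$\rho_q\defeq\inf\{w_q(\varphi):(p,\varphi)\text{ a stencil of some width}\}.$$
\end{definition}

\begin{example}\label{ex:canonical}
Example~\ref{ex:numerical} is a stencil with $p=(1,1,1)$. For any $d\geq3$, the canonical completion of \cite{VK} gives a stencil with all $p_j=1$. Put $\varphi_d(g)=(d-1)^{-\norm g_1/2}$ if $g$ has sum $0$, and $\varphi_d(g)=0$ otherwise. If $h$ has sum $-1$, then $\varphi_d(h+e_j)$ takes one value for the indices with $h_j<0$, of which there is at least one, and $1/(d-1)$ times that value for the others. This gives \eqref{eq:stencil}. Summing $(d-1)^{-\norm g_1/2}$ over all of $\Z^d$ shows that
$$w_2(\varphi_d)\leq\kappa(d)\defeq\Big(\frac{\sqrt{d-1}+1}{\sqrt{d-1}-1}\Big)^{2d}=e^{O(\sqrt d)}.$$
\end{example}

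\section{An Equivalent Problem and Its Solution in Three Cases}
\subsection{An Equivalent Form of the Problem}\label{sec:equiv}
The \emph{generic lift} $\gen$ is the commuting lift with $X=\Z^{m\times n}$ and $(\matr H_{ij}f)(h)=f(h+e_{ij})$. Its pseudocodewords are defined by the condition that
\begin{equation}\label{eq:generic}
\big(\omega_j(h+e_{ij})\big)_{j\in N_i}\text{ is balanced for all $i$ and $h$.}
\end{equation}

\begin{lemma}\label{lem:generic}
We have $W_q(\theta)=w_q^{\min}(\gen)$. Moreover, $w_q^{\min}(\matr H)\leq W_q(\theta)$ for every commuting lift $\matr H$ of $\theta$.
\end{lemma}
\begin{IEEEproof}
Let $\vomega$ be a nonzero pseudocodeword of $\gen$. Write $\matr H^g=\prod_{i,j}\matr H_{ij}^{g_{ij}}$, fix a binary vector $\matr x$ of weight one, and put $\omega'_j=\sum_g\omega_j(g)\matr H^{-g}\matr x$. Then
$$\matr H_{ij}\omega_j'=\sum_h\omega_j(h+e_{ij})\matr H^{-h}\matr x,$$
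so $\vomega'$ is a pseudocodeword of $\matr H$. It arises from $\vomega$ by merging coordinates. Hence $w_q^{\min}(\matr H)\leq w_q^{\min}(\gen)$.

Conversely, suppose $W_q(\theta)<c<c'$. Consider the circulant lifts with $M=k^{mn+1}$ and $s_{ij}=k^{(i-1)n+j-1}$, and put $\psi_k(g)=\sum s_{ij}g_{ij}\bmod M$. For fixed $g\neq0$ we have $\psi_k(g)\neq0$ once $k$ is large. Each of these lifts has a pseudocodeword $\vomega^k$ of sum $1$ with $w_q(\vomega^k)\leq c$. Lemma~\ref{lem:limit} in Appendix~\ref{app:lemmas} gives a subsequence and shifts $u_k$ for which
$$\omega_j(g)=\lim_k\omega_j^k(u_k+\psi_k(g))$$
defines a nonzero summable vector with $w_q(\vomega)<c'$. Condition \eqref{eq:generic} passes to the limit, so $w_q^{\min}(\gen)<c'$.
\end{IEEEproof}

\begin{remark}\label{rem:factorial}
If $n>m$, then $W_q(\theta)\leq(m+1)!$. To see this, take a minimal set $\beta$ of columns that meets fewer than $|\beta|$ rows. It meets exactly $|\beta|-1$ rows. Apply the first construction of Example~\ref{ex:motivation} to this submatrix. The result is nonzero by Hall's theorem.
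\end{remark}

We regard a pseudocodeword of $\gen$ of sum $1$ as the law of a random tuple $(J,G_1,\ldots,G_m)$, with $\Pr(J=j,G=g)=\omega_j(g)$.

\begin{lemma}\label{lem:slice}
Let $m\geq2$, let row $i$ of $\theta$ be all-one, and let $\theta'$ consist of the other rows. Let $\vomega$ be a pseudocodeword of $\gen$ of sum $1$, and let $\mu$ be the law of $G_i$.
\begin{enumerate}
\item We have $w_q(\vomega)\geq w_q(\mu)\,W_q(\theta')$.
\item Let $b_s$ be the largest mass that a pseudocodeword of sum $1$ of the matrix $\theta'$ itself can put on at most $s$ coordinates. Then every set $A\subset\Z^n$ of size $s\geq1$ satisfies
$$\mu(A)\leq\frac{b_s}{1+b_s-b_{s-1}}\leq b_s .$$
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) The conditions \eqref{eq:generic} for the other rows leave the $i$th row of the argument unchanged. So the slice $\vomega^g$ on which $G_i=g$ is a pseudocodeword of the generic lift of $\theta'$, with sum $\mu(g)$. By Lemma~\ref{lem:generic},
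$$\norm{\vomega^g}_2^2\leq\frac{\mu(g)^2}{W_2(\theta')},\qquad \norm{\vomega^g}_\infty\leq\frac{\mu(g)}{W_\infty(\theta')}.$$
Take the sum, respectively the maximum, over $g$.

2) Let $\xi(j,g)=\Pr(J=j,G_i=g)$. Summing the conditions \eqref{eq:generic} shows that each $\xi(\cdot,g)$ is a pseudocodeword of $\theta'$, and that
\begin{equation}\label{eq:onerow}
\xi(j,g)\leq\sum_{l\neq j}\xi(l,g-e_j+e_l)\quad\text{for all $j$ and $g$.}
\end{equation}
Call a pair $(j,g)$ with $g\in A$ \emph{exposed} if no point $g-e_j+e_l$, $l\neq j$, lies in $A$. A difference $e_l-e_j\neq0$ determines both $j$ and $l$. So for each $g\in A$ at most $s-1$ pairs are not exposed, and the exposed pairs have mass at least $(1-b_{s-1})\mu(A)$.

Add \eqref{eq:onerow} over the exposed pairs. They have distinct values of $g-e_j$, so no pair $(l,g')$ occurs twice on the right. Each $g'$ that occurs lies outside $A$ and occurs with at most $s$ indices $l$. Therefore $(1-b_{s-1})\mu(A)\leq b_s(1-\mu(A))$.
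\end{IEEEproof}

\subsection{Pseudocodewords from Row Products}\label{sec:product}
\begin{lemma}\label{lem:product}
Let $\matr H$ be a commuting lift of $\theta$, let $\beta\subseteq[n]$, and let $p$ be a nonzero non-negative vector indexed by $\beta$. Let $p^i$ be its restriction to $N_i\cap\beta$. Suppose that for each row $i$ in a set $R$ we are given a stencil $(p^i,\varphi_i)$. Suppose that for each $i\notin R$ the vector $p^i$ is balanced and the blocks $\matr H_{ij}$, $j\in N_i\cap\beta$, coincide. Then $\matr H$ has a pseudocodeword $\vomega$, nonzero exactly in the blocks $j\in\beta$ with $p_j>0$, such that
$$w_q(\vomega)\leq w_q(p)\prod_{i\in R}w_q(\varphi_i).$$
\end{lemma}
\begin{IEEEproof}
Write $\matr H_i^g=\prod_{j\in N_i\cap\beta}\matr H_{ij}^{g_j}$ and $\Phi_i=\sum_g\varphi_i(g)\matr H_i^{-g}$. With $\matr x$ of weight one, put $\omega_j=p_j\big(\prod_{i\in R}\Phi_i\big)\matr x$ for $j\in\beta$, and $\omega_j=0$ otherwise. For $i\in R$ and $j\in N_i\cap\beta$, commutativity gives
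$$\matr H_{ij}\omega_j=\sum_hp_j\varphi_i(h+e_j)\,\matr H_i^{-h}\Big(\prod_{k\in R\setminus\{i\}}\Phi_k\Big)\matr x .$$
The conditions of row $i$ thus follow from \eqref{eq:stencil}. For $i\notin R$ they hold because $p^i$ is balanced. Finally, $\vomega$ arises from $p\otimes\bigotimes_{i\in R}\varphi_i$ by merging coordinates.
\end{IEEEproof}

Before applying the lemma, we may multiply each block column by an element of the group generated by the blocks. This only permutes coordinates, and the blocks still commute.

Permanents need a set of columns that meets fewer rows than it has elements. Row products need much less.

\begin{theorem}\label{thm:support}
Let $\theta\in\{0,1\}^{m\times n}$, let $\beta\neq\emptyset$ be a set of columns, and let $d_i=|N_i\cap\beta|$. The following statements are equivalent.
\begin{enumerate}
\item Some pseudocodeword of $\gen$ is nonzero exactly in the blocks indexed by $\beta$.
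\item No $d_i$ equals $1$, and the rows with $d_i=2$, viewed as the edges of a multigraph on $\beta$, form a forest.
\end{enumerate}
If they hold, then $W_2(\theta)\leq|\beta|\prod_{i:\,d_i\geq3}\kappa(d_i)$.
\end{theorem}
\begin{IEEEproof}
1) $\Rightarrow$ 2). A row with $d_i=1$ forces a block to vanish. A row with $N_i\cap\beta=\{j,l\}$ forces $\omega_j(h+e_{ij})=\omega_l(h+e_{il})$ for all $h$. A cycle of such rows makes some $\omega_j$ invariant under a nonzero translation. A summable function with this property is zero.

2) $\Rightarrow$ 1). Moving outwards from a root in each tree, multiply the block columns so that the two blocks coincide in every row with $d_i=2$. Apply Lemma~\ref{lem:product} with all $p_j=1$ and with the stencils of Example~\ref{ex:canonical} in the rows with $d_i\geq3$. This also proves the bound.
\end{IEEEproof}

\subsection{Case of Full Arrays of Size $3\times n$}\label{sec:three}
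\begin{theorem}\label{thm:three}
For all $n\geq4$ we have $W_\infty(3,n)=W_2(3,n)=24$. Moreover, let $M\geq5$ be prime, and choose the exponents of a full $3\times n$ circulant array $\matr H$ independently and uniformly. With probability $1-O(n^8/M)$,
$$w_\infty^{\min}(\matr H)=w_2^{\min}(\matr H)=24 .$$
\end{theorem}

The proof rests on a finite dual witness.

\begin{lemma}\label{lem:witness}
There is a set $V\subset[n]\times\{-2,\ldots,2\}^{3\times n}$, with $O(n^3)$ elements in each block, such that
$$24\,\omega_1(0)\leq\sum_{(j,g)\in V}\omega_j(g)$$
for every non-negative $\vomega$, summable or not, that satisfies \eqref{eq:generic} for the all-one $3\times n$ protomatrix.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:witness}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:three}]
The upper bounds follow from Remark~\ref{rem:factorial}. In the generic lift, a translation and a permutation of the columns move a largest coordinate to $(1,0)$. So Lemmas~\ref{lem:generic} and~\ref{lem:witness} give $W_\infty(3,n)\geq24$.

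For the circulant lift put $\psi(g)=\sum s_{ij}g_{ij}\bmod M$. Let $\vomega$ be a pseudocodeword with largest coordinate $\omega_1(u)$. The functions $g\mapsto\omega_j(u+\psi(g))$ satisfy \eqref{eq:generic}. If $\psi$ is injective on each block of $V$, Lemma~\ref{lem:witness} gives $\norm\vomega_1\geq24\norm\vomega_\infty$. Two elements of one block of $V$ differ modulo $M$, so they collide with probability $1/M$. There are $O(n^7)$ such pairs, and there are $n$ choices for the column that plays the role of column $1$.
\end{IEEEproof}

For these codes, any $11$ coordinates carry less than half the mass of any nonzero pseudocodeword. Hence LP decoding corrects every pattern of $11$ bit flips \cite{FWK}, the most that distance $24$ allows.

\subsection{Case of Full Arrays of Size $m\times n$}\label{sec:main}
\begin{theorem}\label{thm:main}
For $q\in\{2,\infty\}$,
$$W_q(m,n)^{1/m}\longrightarrow\rho_q\qquad(m\to\infty),$$
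uniformly in $n>m$. We have $5\leq\rho_\infty\leq83/8$ and $\rho_\infty\leq\rho_2<32$. For all $n>m\geq3$,
\begin{align}
24\cdot3^{m-3}&\leq W_\infty(m,n)\leq3\cdot(83/8)^{m-1},\label{eq:explicit1}\\
24\cdot3^{m-3}&\leq W_2(m,n)\leq3\cdot32^{m-1}.\label{eq:explicit2}
\end{align}
\end{theorem}

The main point is that no pseudocodeword beats all row products by an exponential factor. In a row product, $J$ is independent of $G_i$. We will show that every pseudocodeword has nearly this property in some row, after conditioning on the earlier rows.

For a probability vector $\xi$ on $[n]\times\Z^n$ with marginals $p$ and $\varphi$, we measure the dependence by
$$\Delta(\xi)\defeq\sum_g\max_j|\xi(j,g)-p_j\varphi(g)| .$$
If $\Delta(\xi)=0$, then \eqref{eq:onerow} says that $(p,\varphi)$ is a stencil.

\begin{lemma}\label{lem:stable}
For every $\varepsilon>0$ there is a $\delta>0$, independent of $n$, with the following property. If $\xi$ satisfies \eqref{eq:onerow} and $\Delta(\xi)\leq\delta$, then $1/w_q(\varphi)\leq1/\rho_q+\varepsilon$.
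\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:stable}.
\end{IEEEproof}

\begin{lemma}\label{lem:five}
Every stencil $(p,\varphi)$ satisfies $w_\infty(\varphi)\geq5$.
\end{lemma}
\begin{IEEEproof}
We may assume that $\sum p_j=1$, that $a\defeq p_1$ is the largest entry of $p$, and that $\varphi(0)=\norm\varphi_\infty=1$. Let $F(t)$ be the mass of $\varphi$ on the points with first coordinate $t$. Summing \eqref{eq:stencil} for $j=1$ over all $h$ with $h_1=t$ gives
\begin{equation}\label{eq:tail}
aF(t+1)\leq(1-a)F(t).
\end{equation}
Since $F$ is nonzero and summable on $\Z$, this forces $a<1/2$.

At $h=-e_j$, inequality \eqref{eq:stencil} gives $\sum_{l\neq j}\varphi(e_l-e_j)\geq p_j/a$. The indices $j\geq2$ and the origin thus contribute at least $1/a$ to $\sum_{t\geq0}F(t)$. The index $j=1$ gives $F(-1)\geq1$, so $\sum_{t<0}F(t)\geq(1-a)/(1-2a)$ by \eqref{eq:tail}. Altogether,
$$\norm\varphi_1\geq\frac1a+\frac{1-a}{1-2a}=5+\frac{(3a-1)^2}{a(1-2a)}\geq5 .$$
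\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The bounds on $\rho_q$ follow from \eqref{eq:norms} and Lemma~\ref{lem:five}.

For the upper bounds in \eqref{eq:explicit1} and \eqref{eq:explicit2}, multiply the block columns so that the first block row consists of identity matrices. Apply Lemma~\ref{lem:product} to three columns, with Example~\ref{ex:numerical} in the other $m-1$ rows. For the lower bounds, note that $b_0=0$ and $b_1\leq1/2$ in Lemma~\ref{lem:slice}. Thus $w_\infty(\mu)\geq3$ and $W_\infty(m,n)\geq3W_\infty(m-1,n)$. Theorem~\ref{thm:three} starts the induction.

We turn to the limit. Fix $\varepsilon>0$ and a stencil with $w_q(\varphi)\leq\rho_q+\varepsilon$, of width $d$, say. For $n\geq d$, Lemma~\ref{lem:product} gives
$$W_q(m,n)\leq d\,(\rho_q+\varepsilon)^m .$$

For the matching lower bound, let $\vomega$ be any pseudocodeword of sum $1$ of the generic lift. Let $\pi_i\in[0,1]^n$ be the conditional law of $J$ given $G_1,\ldots,G_i$. The vectors $\pi_0,\ldots,\pi_m$ form a martingale, so
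$$\sum_{i=1}^m\E\norm{\pi_i-\pi_{i-1}}_2^2=\E\norm{\pi_m}_2^2-\norm{\pi_0}_2^2\leq1 .$$
Hence some row $i$ satisfies $\E\norm{\pi_i-\pi_{i-1}}_\infty\leq m^{-1/2}$.

Let $\xi$ be the conditional law of $(J,G_i)$ given $G_1,\ldots,G_{i-1}$, and let $\varphi$ be its second marginal. Summing \eqref{eq:generic} over $h_{i+1},\ldots,h_m$, with the first $i$ rows of $h$ fixed, shows that $\xi$ always satisfies \eqref{eq:onerow}. Also,
$$\E\,\Delta(\xi)=\E\norm{\pi_i-\pi_{i-1}}_\infty\leq m^{-1/2}.$$
Take $\delta$ from Lemma~\ref{lem:stable}. The law of $G_i$ is $\mu=\E\varphi$, so convexity and Markov's inequality give
$$\frac1{w_q(\mu)}\leq\E\frac1{w_q(\varphi)}\leq\frac1{\rho_q}+\varepsilon+\frac1{\delta\sqrt m}.$$
By Lemmas~\ref{lem:generic} and~\ref{lem:slice}, for all $m\geq\max\{2,(\varepsilon\delta)^{-2}\}$ and all $n$,
$$W_q(m,n)\geq\frac{W_q(m-1,n)}{1/\rho_q+2\varepsilon}.$$
Iterate this inequality, use $W_q\geq1$, and let $\varepsilon\to0$.
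\end{IEEEproof}

\begin{remark}
The normalized stencil of Example~\ref{ex:numerical} has entropy $\ln\frac{83}8+\frac1{83}(90\ln3+63\ln2)<\ln58$. By the law of large numbers, for large $m$ its row product has more than half of its mass on at most $58^m$ coordinates. Flipping these bits makes LP decoding fail. This applies to every full array with $n>m$, including those of \cite{Kasai}, whose distance is $(m+1)!$.
\end{remark}

\subsection{Case of Arrays with a Few Sparse Rows}\label{sec:sparse}
Each row of a full array contributes only a constant factor because the protomatrix has pseudocodewords concentrated on a few columns. A small number of sparse rows removes these pseudocodewords.

\begin{theorem}\label{thm:sparse}
For all large $m$ there is a $\theta\in\{0,1\}^{m\times2m}$, all but $O(m/\ln m)$ of whose rows are all-one, such that
$$m!\,e^{-O(m\ln\ln m)}\leq W_2(\theta)\leq(m+1)! .$$
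\end{theorem}
\begin{IEEEproof}
The upper bound is Remark~\ref{rem:factorial}. Let $n=2m$ and $k=\lfloor n/\ln^3n\rfloor$. For each power of two $s<k$, take the matrix of Lemma~\ref{lem:expander} in Appendix~\ref{app:lemmas} with $\varepsilon=\sqrt{s/k}$. Stack these matrices into a matrix $\theta_0$. It has $m_0=O(k\ln^2n)=O(m/\ln m)$ rows.

A pseudocodeword of $\theta_0$ of sum $1$ has mass at most $6\sqrt{s/k}$ on any $s$ coordinates. For $s\leq k/2$ this follows by rounding $s$ up to a power of two, and for larger $s$ it is trivial.

Append $m-m_0$ all-one rows, one at a time. At each step, part 2) of Lemma~\ref{lem:slice} shows that the $s$th largest entry of $\mu$ is at most $\min\{6/\sqrt{sk},1/s\}$. Therefore
$$\norm\mu_2^2\leq\sum_{s\leq k}\frac{36}{sk}+\sum_{s>k}\frac1{s^2}\leq\frac{37+36\ln k}{k}.$$
By part 1), the final matrix satisfies
\begin{align*}
\ln W_2(\theta)&\geq(m-m_0)\ln\frac{k}{37+36\ln k}\\
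&=m\ln m-O(m\ln\ln m).
\end{align*}
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:concl}
For full circulant arrays, row products determine the exponential growth rate of the best minimum pseudo-weight. Block permanents give the exact value for three block rows. They also give the right value on a logarithmic scale when $n=2m$ and a few block rows may be sparse.

Two questions remain open. The first is the numerical value of $\rho_2$ and $\rho_\infty$; we do not know whether stencils of width three suffice. The second is the first $m$ for which $W_q(m,n)<(m+1)!$ for some $n>m$. Among $m\geq3$, Theorems~\ref{thm:three} and~\ref{thm:main} place it between $4$ and $21$ for $q=\infty$, and between $4$ and $77$ for $q=2$.

\appendix
\subsection{Proof of Lemma~\ref{lem:witness}}\label{app:witness}
Write $\ov{xy}\defeq e_y-e_x$. Consider the coordinates $(z,g)$ for which each $g_i$ has sum $0$ and $g_1+g_2+g_3=\ov{1z}$. The block index $z$ is determined by $g$, so we call such a coordinate a \emph{triple}. The check of row $i$ through a triple consists of the $n$ triples that agree with it in the other two rows. A check is thus specified by its row and by a pair of vectors.

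For each check whose pair appears, in either order, in Table~\ref{tab:witness}, the table designates one triple by giving its third vector. Take the inequality
$$0\leq(\text{sum over the other triples})-(\text{designated triple}),$$
multiply it by $y$, and add over all these checks. There are $O(n^3)$ of them. Let $V$ be the set of their triples; all entries of these triples lie between $-2$ and $2$.

\begin{table}[t]
\caption{The dual witness. Here $a,b,c$ are distinct elements of $[n]\setminus\{1\}$, and $x$ is any element of $[n]\setminus\{1\}$.}\label{tab:witness}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c||c|c|c|}
\hline
pair&third&$y$&pair&third&$y$\\\hline
$0,\ 0$&$0$&23&$\ov{ab},\ 0$&$\ov{1a}$&2\\
$\ov{1a},\ 0$&$0$&10&$\ov{ab},\ \ov{b1}$&$\ov{1a}$&2\\
$\ov{1a},\ \ov{ab}$&$0$&5&$\ov{ab},\ \ov{ba}$&$0$&1\\
$\ov{a1},\ 0$&$\ov{1a}$&4&$\ov{ab},\ \ov{bc}$&$\ov{1a}$&1\\
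$\ov{1a},\ \ov{a1}$&$0$&3&$\ov{1a},\ \ov{bc}$&$\ov{ab}$&1\\
$\ov{1a},\ \ov{ba}$&$\ov{ab}$&3&$\ov{1a}+\ov{1x},\ \ov{a1}$&$0$&1\\
$\ov{1a},\ \ov{1a}$&$\ov{a1}$&3&&&\\\hline
\end{tabular}
\end{table}

The triple $(0,0,0)$ receives the coefficient $-69$. It suffices to show that every other triple receives at most $3$, since the sum over $V\setminus\{(1,0)\}$ is then at least $23\,\omega_1(0)$. Up to order, the other designated triples and their coefficients are
$$\renewcommand{\arraystretch}{1.2}
\begin{array}{ll}
(\ov{1a},0,0)&23-10-10=3,\\
(\ov{1a},\ov{ab},0)&10-5-2=3,\\
(\ov{1a},\ov{a1},0)&10-4-3=3,\\
(\ov{ab},\ov{ba},0)&2+2-1=3,\\
(\ov{1a},\ov{ab},\ov{bc})&5-1-1=3,\\
(\ov{1a},\ov{ab},\ov{ba})&5+1-3=3,\\
(\ov{1a},\ov{ab},\ov{b1})&5-2=3,\\
(\ov{1a},\ov{1a},\ov{a1})&3+3-3=3,\\
(\ov{1a}+\ov{1x},\ov{a1},0)\quad&4-1=3.
\end{array}$$
Any remaining triple receives the sum of the multipliers of its three pairs. This is at most $3$ unless one pair has $y\geq2$, so we go through those pairs.
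\begin{itemize}
\item For the four pairs with $y\geq4$, in the order of the table, the third vector is $\ov{1z}$, $\ov{az}$, $\ov{bz}$ and $\ov{1a}+\ov{1z}$. All these triples have already been treated.
\item For $\{\ov{1a},\ov{a1}\}$, the only new third vectors are the $\ov{1b}$. Neither $\{\ov{1a},\ov{1b}\}$ nor $\{\ov{a1},\ov{1b}\}$ is in the table.
\item For $\{\ov{1a},\ov{ba}\}$ and $\{\ov{1a},\ov{1a}\}$, the new third vectors are $\ov{ab}+\ov{az}$ and $\ov{a1}+\ov{az}$ with $z\neq a$. They have the entry $-2$ in position $a$ and occur in no pair of the table.
\item For $\{\ov{ab},0\}$, they are $\ov{ba}+\ov{1z}$ with $z\notin\{1,b\}$. These have two negative entries and occur in no pair of the table.
\item For $\{\ov{ab},\ov{b1}\}$, they are $\ov{1a}+\ov{1z}$ with $z\neq1$. Such a vector has multiplier $0$ together with $\ov{ab}$ and at most $1$ together with $\ov{b1}$.
\end{itemize}
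In every case the total is at most $3$. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}
Suppose that the lemma fails. Then there are a number $c<\rho_q$ and probability vectors $\xi^k$ satisfying \eqref{eq:onerow}, with marginals $p^k$ and $\varphi^k$, such that $\Delta_k\defeq\Delta(\xi^k)\to0$ and $w_q(\varphi^k)\leq c$. The value of $n$ may depend on $k$. Order the columns so that $p^k_1\geq p^k_2\geq\cdots$. We will construct a stencil with $w_q<\rho_q$, which is a contradiction.

\emph{Step 1: a limit of infinite width.} Sum \eqref{eq:onerow} over $j$. The points $g-e_j+e_l$, $j\neq l$, are distinct, so
$$\varphi^k(g)\leq\sum_{g'}\max_l\xi^k(l,g')\leq p_1^k+\Delta_k .$$
Since $\norm{\varphi^k}_\infty\geq1/c$, we get $p_1^k\geq1/c-\Delta_k$.

For fixed $h$, the points $h+e_l$ are distinct as well, and $p_l^k\leq1/L$ for $l>L$. Hence \eqref{eq:onerow} gives, for every $L$,
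\begin{equation}\label{eq:approx}
p^k_j\varphi^k(h+e_j)\leq\sum_{l\leq L,\ l\neq j}p^k_l\varphi^k(h+e_l)+\frac1L+\Delta_k .
\end{equation}
Extend $p^k$ by zeros, and extend $\varphi^k$ by zero to the group $\Z^\infty$ of finitely supported integer sequences. Inequality \eqref{eq:approx} remains true, and it holds for all translates of $\varphi^k$.

Apply Lemma~\ref{lem:limit} with $\Gamma=\Gamma_k=\Z^\infty$ and $\psi_k$ the identity. Along a subsequence, translates of $\varphi^k$ converge pointwise to a nonzero summable $\varphi$ with $w_q(\varphi)<\rho_q$. We may also assume that $p^k$ converges pointwise to a non-increasing summable sequence $p$, and then $p_1>0$. Let $k\to\infty$ and then $L\to\infty$ in \eqref{eq:approx}. We find that $(p,\varphi)$ satisfies \eqref{eq:stencil} on $\Z^\infty$.

\emph{Step 2: truncation.} Let $\varphi_L$ be the marginal of $\varphi$ on the first $L$ coordinates, and let $\tau_L=\sum_{l>L}p_l$. Summing \eqref{eq:stencil} over the other coordinates gives, for $h\in\Z^L$ and $j\leq L$,
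\begin{equation}\label{eq:defect}
p_j\varphi_L(h+e_j)\leq\sum_{l\leq L,\ l\neq j}p_l\varphi_L(h+e_l)+\tau_L\varphi_L(h).
\end{equation}
If some $\tau_L$ is zero, then $\varphi_L$ gives the required stencil. So assume that all $p_j$ are positive.

\emph{Step 3: removing the last term of \eqref{eq:defect}.} The argument for \eqref{eq:tail} applies in infinite width and shows that $p_1<\sum_{l\geq2}p_l$. Choose $r$ and $\lambda>1$ with
$$\sigma\defeq\lambda^{-1}\sum_{l=2}^rp_l-\lambda p_1>0 .$$
Put $\lambda_j=\lambda$ for $j\leq r$ and $\lambda_j=\lambda p_1/p_j$ for $j>r$. For $L\geq r$ define $\Psi_L(g)=\prod_{j\leq L}\lambda_j^{-|g_j|}$ on $\Z^L$. Since $\lambda_j\geq\lambda$ and $\sum_j1/\lambda_j<\infty$,
$$\norm{\Psi_L}_1=\prod_{j\leq L}\frac{\lambda_j+1}{\lambda_j-1}\leq C$$
for some $C$ independent of $L$. We have $\Psi_L(h+e_j)=\lambda_j^{\pm1}\Psi_L(h)$ and $p_j\lambda_j\leq\lambda p_1$. Keeping only the terms with $l\leq r$, we obtain
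$$\sum_{l\leq L,\ l\neq j}p_l\Psi_L(h+e_l)-p_j\Psi_L(h+e_j)\geq\sigma\Psi_L(h).$$
The convolution $\varphi_L*\Psi_L$ satisfies the same inequality. It is at least $\varphi_L$ because $\Psi_L(0)=1$. By \eqref{eq:defect},
$$\varphi'\defeq\varphi_L+\frac{\tau_L}{\sigma}\,\varphi_L*\Psi_L$$
therefore forms a stencil with $(p_1,\ldots,p_L)$. Finally, $\norm{\varphi'}_1\leq(1+C\tau_L/\sigma)\norm\varphi_1$ and $\norm{\varphi'}_q\geq\norm\varphi_q$. Since $\tau_L\to0$, we have $w_q(\varphi')<\rho_q$ for large $L$. \hfill\IEEEQED

\subsection{Auxiliary Lemmas}\label{app:lemmas}
The first lemma is a discrete form of concentration-compactness \cite{Lions}.

\begin{lemma}\label{lem:limit}
Let $\Gamma$ and $\Gamma_k$ be countable abelian groups, with $\Gamma$ infinite. Let $\psi_k:\Gamma\to\Gamma_k$ be homomorphisms such that each $g\neq0$ lies in only finitely many of their kernels. Let $T$ be a finite set, and let $f_k$ be probability vectors on $T\times\Gamma_k$ with $w_q(f_k)\leq c<c'$. Then, along a subsequence, there are $u_k\in\Gamma_k$ such that
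$$f(j,g)=\lim_kf_k(j,u_k+\psi_k(g))$$
exists for all $(j,g)$, and $f$ is nonzero and summable with $w_q(f)<c'$.
\end{lemma}
\begin{IEEEproof}
Let $(j_k^r,u_k^r)$ be the position of the $r$th largest entry of $f_k$. Since $|\Gamma_k|\to\infty$, it is defined for large $k$. By a diagonal argument we may assume the following. Each $j_k^r$ is eventually constant. All limits $f^r(j,g)=\lim_k f_k(j,u_k^r+\psi_k(g))$ exist. Each equation $u_k^s=u_k^r+\psi_k(g)$ is eventually true or eventually false.

Call $r$ and $s$ equivalent if this equation is eventually true for some $g$, and let $R$ be a set of representatives. Finitely many distinct tuples $(r,j,g)$ with $r\in R$ eventually refer to distinct entries of $f_k$. Hence $\sum_{r\in R}\norm{f^r}_1\leq1$. The $N$ largest entries of $f_k$ are eventually given by $N$ fixed tuples of this kind. For $q=\infty$, some $f^r$ therefore has an entry of at least $1/c$, and we are done.

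For $q=2$, the entries after the $N$th contribute at most $1/N$ to $\norm{f_k}_2^2$. Letting $N\to\infty$ gives $\sum_{r\in R}\norm{f^r}_2^2\geq1/c$. If every nonzero $f^r$ had $w_2(f^r)\geq c'$, this sum would be at most $\sum_{r\in R}\norm{f^r}_1^2/c'\leq1/c'$, a contradiction.
\end{IEEEproof}

The second lemma is the null-space argument of \cite{BGIKS}, applied to the fundamental cone.

\begin{lemma}\label{lem:expander}
Let $1\leq s\leq n/4$ and $0<\varepsilon<1$. There is a binary matrix with $n$ columns and $O(s\varepsilon^{-2}\ln n)$ rows such that every pseudocodeword of sum $1$ has mass at most $4\varepsilon$ on any $s$ coordinates.
\end{lemma}
\begin{IEEEproof}
We use the standard existence theorem for unbalanced expanders (see \cite{BGIKS}). It provides a matrix of this size, with constant column weight $d\geq1$, in which any $t\leq2s$ columns meet at least $(1-\varepsilon)dt$ rows.

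Sort a pseudocodeword so that $\omega_1\geq\omega_2\geq\cdots$, and let $\alpha=\omega_1+\cdots+\omega_s$. Give each one in column $j$ the weight $\omega_j$. For $t\leq s$, at most $\varepsilon dt$ ones in the first $t$ columns are not the first one of their row. By partial summation, such ones in the first $s$ columns have total weight at most $\varepsilon d\alpha$. The first ones of the rows that meet $[s]$ thus have total weight at least $(1-\varepsilon)d\alpha$.

Split the columns into consecutive groups of size $s$, the last possibly smaller. By expansion, each group after the first has at most $2\varepsilon ds$ ones in the rows that meet $[s]$. Each of these has weight at most $1/s$ times the mass of the preceding group. Their total weight over all groups is therefore at most $2\varepsilon d$.

In every row, the weight of the first one is at most the total weight of the others. Adding this over the rows that meet $[s]$ gives $(1-\varepsilon)d\alpha\leq\varepsilon d\alpha+2\varepsilon d$. Hence $\alpha\leq2\varepsilon\alpha+2\varepsilon\leq4\varepsilon$.
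\end{IEEEproof}

\end{document}
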